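\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AoI}{\overline{\texttt{AoI}}}

\begin{document}

\title{Asymptotically Age-Optimal Updating at Every Load for Many Equal-Rate Sources Sharing an Energy Harvesting Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor with a unit battery and a one-packet buffer relays the data of $N$ sources over an erasure channel with feedback. Energy and data arrivals are Poisson, and each packet is transmitted at most once. For this system, Daniel and Arafa computed the collective average {\it age-of-information} (AoI) of maximum-age-first scheduling with threshold waiting. Here, the minimum over {\it all} causal policies is studied. For sources of equal rates, their formula is extended to policies that admit the $K$ oldest sources and give priority to the older ones. With an explicit $K$ and no waiting, such a policy is proved optimal up to a factor that tends to one as $N\to\infty$, {\it uniformly} in the energy rate, the data rate and the erasure probability. This determines the leading term of the minimum AoI at every ratio of total data rate to energy rate. At any fixed ratio, maximum-age-first scheduling is worse by a factor of order $N$, whatever its threshold. For arbitrary rates and every $N$, a randomized admission policy with a closed-form AoI is proved to be within a factor of $2.41$ of the minimum.
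\end{abstract}

\section{Introduction}

A sensor that harvests its energy and does not control its data can send an update only when both happen to be present. If it serves many sources with little storage, then it must also decide how selective to be. Waiting for the most urgent source leaves the battery full and wastes the arriving energy, while serving whoever comes first spends energy on sources that are still fresh. This paper studies this tradeoff, with freshness measured by the {\it age-of-information} (AoI) \cite{kaul}.

Our setting is that of Daniel and Arafa \cite{daniel}: $N$ Poisson sources, Poisson energy, a unit battery, a one-packet buffer, and an erasure channel with feedback, over which erased packets are not resent. Their main theorem gives the collective average AoI of {\it maximum-age-first} (MAF) scheduling with a waiting threshold. It is an achievability result, and leaves open how far this value is from the minimum.

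We prove the following.
(1) For arbitrary rates and every $N$, an explicit policy with a closed-form AoI is within a factor of $2.41$ of the minimum over all causal policies.
(2) For equal rates, the formula of \cite{daniel} is the case $K=1$ of an exact formula for policies that admit the $K$ oldest sources.
(3) For equal rates, one of these policies is asymptotically optimal as $N\to\infty$, uniformly in all other parameters, and the leading term of the minimum AoI is explicit up to the root of one scalar equation.
The third is our main result. It shows, in particular, that MAF loses a factor of order $N$ whenever the total data rate is proportional to the energy rate.

\noindent{\bf Related Works.} When data is generated at will, MAF is an optimal scheduler for a channel with random delay \cite{bedewy}, and it is analyzed with energy harvesting and erasures in \cite{arafa}. With exogenous data, reference \cite{abd} evaluates fixed queueing disciplines for a multi-source energy harvesting transmitter. Guarantees against all policies are known in models without a battery. The works in \cite{kadota,saurav} obtain factors of $4$ for Bernoulli and Poisson arrivals, respectively. Our first result borrows from \cite{saurav} the idea of thinning the arrivals at rates given by a relaxed problem, and its lower bound uses the single-source threshold rule with a transmission cost studied in \cite{saurav-cost}. Many-source asymptotics are derived for round robin scheduling with a buffer per source in \cite{jiang}, and for random access in \cite{chen}, whose age-based thinning is close in spirit to admitting only the oldest sources. Different from these works, the shared unit battery and buffer here affect the leading term of the AoI. The relaxation to an average rate constraint is therefore not tight, and our converse has to deal with a nonconvex limiting control problem.

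\section{System Model and Problem Formulation}

Source $j\in\{1,\dots,N\}$ generates time-stamped packets at rate $\lambda_{d,j}>0$, and energy units arrive at rate $\lambda_e>0$. These are independent Poisson processes. The battery stores one unit, and $\mathcal{E}(t)\in\{0,1\}$ denotes its content. The buffer stores one packet, so an arriving packet is either dropped or takes the place of the stored one.

A transmission {\it attempt} needs a full battery and a packet in the buffer. It takes no time, and may be made at the instant of an arrival. It succeeds with probability $p\triangleq1-q>0$, independently of the past, and the sensor learns the outcome. As in the analysis of \cite{daniel}, every attempt empties both the battery and the buffer. A {\it causal policy} makes its admission, discarding and transmission decisions using all past arrivals, all past feedback, and private randomness.

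Let $u_j(t)$ be the time-stamp of the last packet of source $j$ delivered by time $t$, and let $a_j(t)\triangleq t-u_j(t)$. The system starts empty, with $a_j(0)=0$. The problem is to find
\begin{align}\label{eq:problem}
\AoI^*\triangleq\inf_{\text{causal policies}}\ \limsup_{T\to\infty}\frac{1}{NT}\,\E\int_0^T\sum_{j=1}^Na_j(t)\,dt.
\end{align}
For the policies of \cite{daniel}, this time average equals the ratio of mean area to mean epoch length computed there.

Since there is only one buffer, each delivered packet was generated after the preceding delivery of any source. We define the {\it load} as $\kappa\triangleq\sum_j\lambda_{d,j}/\lambda_e$, and write $x_+=[x]^+=\max(x,0)$ and $x_-=\max(-x,0)$.

\section{The Arbitrary Rates Case}\label{sec:general}

We begin with a lower bound, which is also needed in Section~\ref{sec:equal}. Let $\nu_j\triangleq p\lambda_{d,j}$ and $\theta_j\triangleq(2\chi+\nu_j^{-2})^{1/2}$, where $\chi\geq0$ is the smallest number for which $\sum_j1/\theta_j\leq p\lambda_e$.

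\begin{lemma}\label{lem:lb}
For all system parameters,
\begin{align}\label{eq:lb}
\AoI^*\geq\texttt{LB}\triangleq\frac1N\sum_{j=1}^N\left(\frac{\theta_j}{2}+\frac{1}{2\nu_j^2\theta_j}\right)\geq\frac1N\sum_{j=1}^N\max\left\{\frac{\theta_j}{2},\frac1{\nu_j}\right\}\geq\frac{N}{2p\lambda_e}.
\end{align}
\end{lemma}

\begin{Proof}
Fix $j$, and define $h$ by $h(0)=0$ and $h'(a)=\max\{\theta_j-a,1/\nu_j\}$. Then $h$ is concave, $h(\theta_j-1/\nu_j)=\chi$, and
\begin{align*}
h'(a)-\nu_j[h(a)-\chi]^+=\theta_j-a,\quad a\geq0.
\end{align*}
Suppose a packet arrives when $a_j=a$ and is delivered $x$ time units later. Its delivery lowers $h(a_j)$ by $h(a+x)-h(x)\leq h(a)\leq\chi+[h(a)-\chi]^+$. Given the history at its arrival, a packet is delivered with probability at most $p$. Hence, if $n_j(T)$ counts the deliveries of source $j$,
\begin{align*}
\E\,h(a_j(T))\geq\E\int_0^T(\theta_j-a_j(t))\,dt-\chi\,\E\,n_j(T).
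\end{align*}
Now sum over $j$ and use $\sum_j\E\,n_j(T)\leq p\lambda_eT$. Since $h(a)\leq\theta_ja$, under a policy of finite AoI the left side stays bounded along some sequence $T\to\infty$. Thus $N\AoI^*\geq\sum_j\theta_j-\chi p\lambda_e$. By the choice of $\chi$, this equals $\sum_j(\theta_j-\chi/\theta_j)=N\cdot\texttt{LB}$. The other two inequalities follow from those between the arithmetic, geometric and harmonic means.
\end{Proof}

Consider the following {\it thinning} policy. Let $r_j\triangleq\min\{\lambda_{d,j},2/(p\theta_j)\}$. Each packet of source $j$ is admitted independently with probability $r_j/\lambda_{d,j}$, and replaces any stored packet. The sensor transmits as soon as it can.

\begin{theorem}\label{thm:thin}
Let $r\triangleq\sum_jr_j/\lambda_e$. The collective average AoI of the thinning policy is
\begin{align}\label{eq:thin}
\left(1+\frac{r^2}{1+r}\right)\frac1N\sum_{j=1}^N\frac{1}{pr_j}+\frac{r(r^2-r-1)}{\lambda_e(1+r)^2(1+r+r^2)}.
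\end{align}
For all system parameters, this is at most $\left(\frac73+\frac1{14N}\right)\AoI^*<2.41\,\AoI^*$. If $\kappa\leq1$, it is at most $\big(1+\frac{\kappa^2}{1+\kappa}\big)\AoI^*$.
\end{theorem}

\begin{Proof}
The admitted packets form a Poisson process of rate $r\lambda_e$ whose source labels are i.i.d.\ and do not affect the timing of the attempts. Source $j$ thus sees a single-source zero-wait system with data rate $r\lambda_e$ and success probability $p_j=pr_j/(r\lambda_e)$. By \cite[Section III]{daniel}, or by Theorem~\ref{thm:rank} below with $N=1$, its average AoI is
\begin{align*}
\frac{r}{\lambda_e(1+r)^2}+\frac{\E[W^2]}{2\E[W]}+\left(\frac1{p_j}-1\right)\E[W].
\end{align*}
Here $W$ is the maximum of independent exponentials of rates $\lambda_e$ and $r\lambda_e$, so that
\begin{align}\label{eq:maxexp}
\E[W]=\frac{1+r+r^2}{\lambda_er(1+r)},\qquad\frac{\E[W^2]}2=(\E[W])^2-\frac{2}{\lambda_e^2(1+r)^2}.
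\end{align}
Substituting gives (\ref{eq:thin}). Next, $1/(pr_j)=\max\{\theta_j/2,1/\nu_j\}$ and $r\leq\min\{2,\kappa\}$. By Lemma~\ref{lem:lb}, the first term of (\ref{eq:thin}) is at most $(1+\frac{r^2}{1+r})\texttt{LB}\leq\frac73\texttt{LB}$. The second term is negative for $r\leq1$. For $r\leq2$ we have $r^2-r-1\leq(1+r+r^2)/7$ and $r/(1+r)^2\leq1/4$, so it is at most $1/(28\lambda_e)\leq\texttt{LB}/(14N)$.
\end{Proof}

\section{The Equal Rates Case}\label{sec:equal}

In this section $\lambda_{d,j}=\lambda_d$ for all $j$, and so $\kappa=N\lambda_d/\lambda_e$. We rank the sources by decreasing AoI, with rank $1$ the oldest and ties broken by index.

For $1\leq K\leq N$ and $\gamma\geq0$, the policy $\pi_{K,\gamma}$ admits only sources of rank at most $K$. An arrival replaces the stored packet if and only if (iff) its rank is not larger. The sensor transmits once it has energy and data and at least $\gamma$ time units have passed since its last attempt. Thus, $\pi_{1,\gamma}$ is the policy of \cite{daniel}.

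Let $e\sim\exp(\lambda_e)$ and $\tilde e\triangleq\max\{\gamma,e\}$, and put
\begin{align*}
M(s)\triangleq\E\left[e^{-s\tilde e}\right]=e^{-s\gamma}\left(1-\frac{s}{\lambda_e+s}e^{-\lambda_e\gamma}\right).
\end{align*}

\begin{theorem}\label{thm:rank}
With equal rates, the collective average AoI of $\pi_{K,\gamma}$ is
\begin{align}\label{eq:rank}
\AoI(K,\gamma)=\E[\Delta]+\frac{\E[W^2]}{2\E[W]}+\frac{\E[W]}{p}\left(q+\frac1N\sum_{k=1}^{N-1}\frac{k}{F_k}\right),
\end{align}
where $F_k=1-M(k\lambda_d)+\frac kKM(K\lambda_d)$ for $k\leq K$, $F_k=1$ for $k>K$, and
\begin{align*}
\E[\Delta]&=\frac{1-M(K\lambda_d)}{\lambda_d}+\sum_{k=1}^KM'(k\lambda_d),\qquad
\E[W]=\gamma+\frac{e^{-\lambda_e\gamma}}{\lambda_e}+\frac{M(K\lambda_d)}{K\lambda_d},\\
\E[W^2]&=\gamma^2+\frac{2(1+\lambda_e\gamma)e^{-\lambda_e\gamma}}{\lambda_e^2}-\frac{2M'(K\lambda_d)}{K\lambda_d}+\frac{2M(K\lambda_d)}{(K\lambda_d)^2}.
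\end{align*}
\end{theorem}

\begin{Proof}
For one attempt, let $W$ be the time since the previous attempt, and let $R$ and $\Delta$ be the rank and the age of the packet sent. These triples are i.i.d.\ across attempts and independent of the erasures. We have $W=\max\{\tilde e,d\}$ with an independent $d\sim\exp(K\lambda_d)$, which gives the moments of $W$.

For $k\leq K$, we have $R\leq k$ iff a packet of rank at most $k$ arrives by time $\tilde e$, or $d>\tilde e$ and the first admitted packet has rank at most $k$. Thus $P(R\leq k)=F_k$. If $d>\tilde e$ then $\Delta=0$. Otherwise, the sensor sends the newest packet of the smallest rank seen, and so
\begin{align*}
\E[\Delta]=\sum_{k=1}^K\E\left[e^{-(k-1)\lambda_d\tilde e}\int_0^{\tilde e}x\lambda_de^{-\lambda_dx}dx\right],
\end{align*}
which evaluates to the stated expression.

Call the time between two consecutive deliveries, of any sources, a {\it round}. Its length $L$ is a geometric sum of copies of $W$. Hence, $\E[L]=\E[W]/p$ and $\E[L^2]=\E[W^2]/p+2q(\E[W]/p)^2$.

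Let $v_k(n)$ be the time-stamp of rank $k$ after the $n$th delivery, and let $g_k(n)=v_{k+1}(n)-v_k(n)$. The source served moves to rank $N$. Therefore, for $n\geq1$, the increment $v_N(n+1)-v_N(n)$ has mean $\E[L]$, while
\begin{align*}
v_k(n+1)-v_k(n)=g_k(n)\mathbf{1}\{R_{n+1}\leq k\},\quad k<N.
\end{align*}
The rank $R_{n+1}$ of the next delivery is independent of $g_k(n)$, and so
\begin{align*}
\E[g_k(n+1)]=(1-F_k)\E[g_k(n)]+\E[v_{k+1}(n+1)-v_{k+1}(n)].
\end{align*}
Downward induction on $k$ now gives $F_k\E[g_k(n)]\to\E[L]$. The AoIs after the $n$th delivery sum to $N\Delta_n+\sum_kkg_k(n)$. Hence, the expected area under $\sum_ja_j$ in the next round tends to
\begin{align}\label{eq:area}
N\E[\Delta]\E[L]+\frac N2\E[L^2]+(\E[L])^2\sum_{k=1}^{N-1}\frac k{F_k}.
\end{align}
These areas have bounded second moments, since all time-stamps are renewed by the time $N$ deliveries of rank $1$ have occurred. The number of rounds by time $T$ obeys the law of large numbers and has an exponential upper tail. By the Cauchy--Schwarz inequality, replacing it by $\lfloor T/\E[L]\rfloor$ changes the expected area by $o(T)$. Dividing (\ref{eq:area}) by $N\E[L]$ gives (\ref{eq:rank}).
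\end{Proof}

We next introduce the quantities that describe (\ref{eq:rank}) for large $N$. For $x\geq0$, let
\begin{align*}
c(x)\triangleq1+x+x^2,\quad\omega(x)\triangleq\frac1{c(x)},\quad\psi(x)\triangleq\frac{x^2}{1+x},\quad m(x)\triangleq1+\psi(x)=\frac{c(x)}{1+x}.
\end{align*}
The function $\omega$ is decreasing and convex. For $z\in[0,1]$, define
\begin{align}
\Phi_z(x)&\triangleq\min\left\{1-z,\ \frac{x}{1+x}+z\psi(x)\right\}\nonumber\\
&=1-z-m(x)[\omega(x)-z]^+=\frac x{1+x}+z\psi(x)-m(x)[z-\omega(x)]^+.\label{eq:Phi}
\end{align}
One should read $z$ as the fraction of time the battery is full. Then $\lambda_e\Phi_z(x)$ bounds the rate of attempts that can be given to a set of sources of total data rate $x\lambda_e$. Note that $\Phi_z(x)\leq1-\omega(x)\leq x$, and that $\Phi_z(x)$ and $x/\Phi_z(x)$ are nondecreasing in $x$.

Now let
\begin{align*}
J(z)\triangleq\int_0^\kappa\frac{x\,dx}{\Phi_z(x)},\qquad J^*(\kappa)\triangleq\min_{0\leq z<1}J(z).
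\end{align*}
The function $J$ is strictly convex, and for $z=\omega(x_0)$ with $0<x_0\leq\kappa$,
\begin{align}\label{eq:deriv}
J'(z)=\frac{\kappa^2-x_0^2}{2(1-z)^2}-\int_0^{x_0}\frac{x(1+x)}{(1+zx)^2}dx.
\end{align}
This is negative at $x_0=\kappa$ and tends to $\infty$ as $x_0\to0$. So the minimizer is $z_*=\omega(X)$ for a unique $X\in(0,\kappa)$. We write $c_*,\psi_*,m_*$ for the values of $c,\psi,m$ at $X$. Evaluating the integrals, $X$ and $J^*$ are given by
\begin{align}
\kappa^2&=X^2+2(c_*-1)^2\left(X+\frac{(c_*-1)X}{c_*+X}-(2c_*-1)\ln\left(1+\frac X{c_*}\right)\right),\label{eq:X}\\
J^*(\kappa)&=c_*X-c_*(c_*-1)\ln\left(1+\frac X{c_*}\right)+\frac{c_*(\kappa^2-X^2)}{2(c_*-1)}.\label{eq:Jstar}
\end{align}

The next three lemmas show that no policy improves on $J^*$ in the limit. The first reduces an arbitrary policy to a scalar control problem, by following the sources that have not been refreshed since a randomly chosen time.

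\begin{lemma}\label{lem:limit}
Consider a sequence of equal-rate systems with $N\to\infty$ and loads $\kappa_N\to\kappa\in(0,\infty)$, with time scaled so that $p\lambda_d=1$. Let them use causal policies with collective average AoIs $A_N$, where $\liminf A_N<\infty$. Then there are random processes $S(t)\geq0$ and $z(t)\in[0,1]$ such that:
\begin{enumerate}
\item[(i)] the distribution of $z(t)$ does not depend on $t$;
\item[(ii)] $S$ is Lipschitz, $S(0)=\kappa$, and $-S'(t)\leq\Phi_{z(t)}(S(t))$ for almost every $t$;
\item[(iii)] $\E\int_0^\infty S(t)dt\leq\kappa\liminf A_N$.
\end{enumerate}
\end{lemma}

\begin{Proof}
Pass to a subsequence that attains the $\liminf$. Put $\eta=\kappa_N/N=\lambda_d/\lambda_e$, so that $\eta p\lambda_e=1$ and $\eta\to0$. Let $C_u(t)=\{j:u_j(u+t)\leq u\}$, and note that
\begin{align}\label{eq:fubini}
\sum_ja_j(\tau)=\int_0^\tau|C_u(\tau-u)|\,du.
\end{align}
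Choose $T_N\geq N$ so large that $\E\int_0^{T_N+N}\sum_ja_j\,dt\leq NT_N(A_N+1/N)$. Let $U$ be uniform on $[0,T_N]$ and independent of the system, and set
\begin{align*}
S_N(t)=\eta|C_U(t)|,\qquad B_N(t)=\int_0^t\mathcal{E}(U+s)ds.
\end{align*}
Then $S_N$ is nonincreasing, $S_N(0)=\kappa_N$, and (\ref{eq:fubini}) gives $\E\int_0^NS_N\,dt\leq\kappa_N(A_N+1/N)$. We claim that
\begin{align}
S_N(t_1)-S_N(t_2)&\leq\int_{t_1}^{t_2}(dt-dB_N)+o(1),\label{eq:fl1}\\
S_N(t_1)-S_N(t_2)&\leq\int_{t_1}^{t_2}\left(\frac{S_N}{1+S_N}dt+\psi(S_N)dB_N\right)+o(1),\label{eq:fl2}
\end{align}
where the errors vanish in probability, uniformly over $t_1\leq t_2$ in a bounded interval $[0,t]$.

Let $D$ count the attempts whose packet belongs to a source in the current set $C_U$. Only their successes can lower $S_N$, each by $\eta$. The number of these successes minus $pD$ is a martingale of variance at most $p(1+\lambda_et)$. By Doob's inequality, it is $o(1)$ after multiplication by $\eta$. It therefore suffices to bound the increments of $\eta pD$.

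In any interval, the attempts exceed the energy units stored by at most one, and units are stored with intensity $\lambda_e(1-\mathcal{E})$. This is the drift in (\ref{eq:fl1}).

For (\ref{eq:fl2}), let $I$ indicate that the buffer holds a packet of a source in $C_U$, and let
\begin{align*}
Y=I\left(\mathcal{E}+\frac{1-\mathcal{E}}{1+S_N}\right)\in[0,1].
\end{align*}
An attempt leaves $D+Y$ unchanged, and $C_U$ changes only at attempts. So $D+Y$ can increase in only two ways. Packets from $C_U$ arrive at rate $\lambda_eS_N$, and each adds at most $(1-I)\big(\mathcal{E}+\frac{1-\mathcal{E}}{1+S_N}\big)$. Energy units arrive at rate $\lambda_e$, and each adds $I(1-\mathcal{E})\frac{S_N}{1+S_N}$. The total drift is thus at most
\begin{align*}
\lambda_e\left(\mathcal{E}S_N+(1-\mathcal{E})\frac{S_N}{1+S_N}\right)=\lambda_e\left(\frac{S_N}{1+S_N}+\mathcal{E}\psi(S_N)\right).
\end{align*}
In both arguments, the compensated Poisson terms have variance at most $\lambda_e(1+\kappa_N)t$, and so are $o(1)$ after multiplication by $\eta p$. This proves the claim.

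The $B_N$ are $1$-Lipschitz, and by (\ref{eq:fl1}) the $S_N$ are asymptotically so. Hence $(S_N,B_N)$ is tight, with Lipschitz limit points. By Skorokhod's representation, we may assume that a subsequence converges locally uniformly, almost surely, to some $(S,B)$. Put $z(t)=\limsup_nn\,(B(t+1/n)-B(t))$. Passing to the limit in (\ref{eq:fl1}) and (\ref{eq:fl2}) and differentiating gives (ii), and Fatou's lemma gives (iii). Finally, for fixed $t$, the total variation distance between $U$ and $U+t$ tends to zero. So $B$ has stationary increments, which gives (i).
\end{Proof}

A constant control $z$ has $\int_0^\infty S\,dt\geq J(z)$. However, $\Phi_z(x)$ is not jointly concave in $(z,x)$, so Jensen's inequality does not exclude a gain from letting $z(t)$ fluctuate. We will show that any such gain is outweighed by a loss incurred where the two branches of $\Phi$ meet.

Let $\sigma$ be the trajectory of the best constant control, that is, $\sigma'=-\Phi_{z_*}(\sigma)$ and $\sigma(0)=\kappa$. Then $\int_0^\infty\sigma\,dt=J^*(\kappa)$. Define
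\begin{align*}
\phi\triangleq1-z_*=\frac X{m_*},\quad\rho\triangleq\frac{\kappa-X}X,\quad\zeta\triangleq\frac{z_*}\phi=\frac1{X(1+X)},\quad\beta\triangleq\frac{1+2X}{1+X},\quad b\triangleq\beta z_*.
\end{align*}
The trajectory $\sigma$ falls at speed $\phi$ until it reaches $X$ at time $t_0\triangleq\rho m_*$. For $t\geq t_0$, let $\mu(t)\triangleq\sigma(t)^2/(1+z_*\sigma(t))$. Then $\mu(t_0)=m_*\psi_*$, and the condition $J'(z_*)=0$ reads
\begin{align}\label{eq:foc}
\int_{t_0}^\infty\mu\,dt=\int_0^X\frac{x(1+x)}{(1+z_*x)^2}dx=\frac{m_*^2\rho(2+\rho)}2=m_*t_0+\frac{t_0^2}2.
\end{align}
We measure the deviation of a control from $z_*$ by $\xi(t)\triangleq(z(t)-z_*)/\phi\in[-\zeta,1]$.

The next lemma treats the times after $t_0$. Its first step removes a control that enters linearly by integrating along the path, as is done for most rapid approach problems \cite{spence}.

\begin{lemma}\label{lem:path}
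Let $z(\cdot)$ be measurable with values in $[0,1]$. Let $S'=-\Phi_{z(t)}(S)$ and $S(0)=\kappa$, and suppose that $\int_0^\infty S\,dt<\infty$. Put $y=S(t_0)/X-1$. Then
\begin{align*}
\int_{t_0}^\infty\big(S-\sigma+\mu\,(z-z_*)\big)dt\geq m_*X\big(V(y)+G_2\big),
\end{align*}
where, with $\xi$ and $z$ evaluated at time $t_0+m_*v$,
\begin{align*}
V(y)\triangleq\frac{1}{1+X}\left(X\ln(1+y)+\frac y{1+y}\right),\qquad G_2\triangleq\psi_*\int_0^\infty\big[\xi-\beta z\,(y_-+v)\big]^+dv.
\end{align*}
\end{lemma}

\begin{Proof}
Direct computation gives, for $t\geq t_0$,
\begin{align}\label{eq:mu}
\mu\leq\sigma^2,\qquad\sigma-\frac\mu\sigma=z_*\mu,\qquad\frac{\mu\sigma'}{\psi(\sigma)}=-\sigma,\qquad\mu'=-\frac{\sigma^2+\mu}{1+\sigma}.
\end{align}
Define
\begin{align*}
H(t)=\int_{\sigma(t)}^{S(t)}\min\left\{1+x,\frac{\mu(t)}{\psi(x)}\right\}dx.
\end{align*}
The minimum equals $1+x$ iff $x\leq\sqrt\mu$. Let $\hat S=\max\{S,\sqrt\mu\}$. Differentiating, and using the last form in (\ref{eq:Phi}) separately for $S\geq\sqrt\mu$ and $S<\sqrt\mu$, we get
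\begin{align*}
S+H'\geq\sigma+Q(\hat S)-\mu z+g,
\end{align*}
where
\begin{align*}
Q(x)=x-\frac\mu x+\mu'\int_\sigma^x\frac{ds}{\psi(s)},\qquad g=\min\left\{1,\frac\mu{S^2}\right\}[zc(S)-1]^+.
\end{align*}
By (\ref{eq:mu}), $Q'(x)$ has the sign of $\frac{x^2+\mu}{1+x}-\frac{\sigma^2+\mu}{1+\sigma}$, which is increasing for $x\geq\sqrt\mu$. Thus $Q(\hat S)\geq Q(\sigma)=z_*\mu$. Since $S$ and $\sigma$ tend to zero, so does $H$, and hence
\begin{align*}
\int_{t_0}^\infty\big(S-\sigma+\mu\,(z-z_*)\big)dt\geq H(t_0)+\int_{t_0}^\infty g\,dt.
\end{align*}
Moreover, $H(t_0)\geq\mu(t_0)\int_X^{X(1+y)}dx/\psi(x)=m_*XV(y)$, with equality if $y\geq0$.

It remains to bound $g$. Let $\alpha=1/(1+z_*X)$, so that $\mu\geq\alpha\sigma^2$ and $\alpha X^2=m_*\psi_*$. With $x=\min\{S,\sigma\}$, we have
\begin{align}\label{eq:g}
g\geq\alpha\big[\min\{zx^2,\ zc(x)-1\}\big]^+.
\end{align}
This is immediate if $S\leq\sigma$. If $S>\sigma$, it holds because $(zc(S)-1)/S^2$ is concave in $1/S$, and so is at least the smaller of its values at $1/S=0$ and $1/S=1/\sigma$.

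Write $x=X(1-w)$, and let $\ell=zc_*-1-z(1+2X)Xw=c_*\phi(\xi-\beta zw)$. The convexity of $c$ gives $zc(x)-1\geq\ell$. Also,
\begin{align*}
\frac{c_*}{X^2}zx^2-\ell=1+z\left(c_*w^2-(2+X)w\right)\geq1-\frac{(2+X)^2}{4c_*}\geq0.
\end{align*}
So (\ref{eq:g}) yields $g\geq\alpha X^2[\ell]^+/c_*=X\psi_*[\xi-\beta zw]^+$. Below the level $X$, both $S$ and $\sigma$ fall at speed at most $1-\omega(X)=X/m_*$. Therefore $w\leq y_-+v$ at time $t_0+m_*v$, and $\int_{t_0}^\infty g\,dt\geq m_*XG_2$.
\end{Proof}

\begin{lemma}\label{lem:const}
If $S$ and $z$ satisfy (i) and (ii) of Lemma~\ref{lem:limit}, then $\E\int_0^\infty S(t)dt\geq J^*(\kappa)$.
\end{lemma}

\begin{Proof}
Since $\Phi_z$ is Lipschitz in $x$, the process $S$ dominates the solution of $S'=-\Phi_{z(t)}(S)$ started at $\kappa$. We may thus assume that it is this solution, and that $\E\int_0^\infty S\,dt<\infty$. Inside expectations, $\xi$ denotes a variable with the common distribution of the $\xi(t)$.

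{\it Step 1: Bounds on the constants.} For $x\leq X$,
\begin{align*}
\frac{1+x}{1+z_*x}\leq m_*,\qquad\frac1{1+z_*x}\leq\frac{m_*}{1+X}\big(1+z_*(X-x)\big).
\end{align*}
Hence the second integral in (\ref{eq:foc}) is at most $\frac12m_*^2\psi_*(1+z_*X/3)$. Since $z_*X\leq1/3$,
\begin{align}\label{eq:rho}
\rho(2+\rho)\leq\tfrac{10}9\psi_*.
\end{align}
We combine this with $\psi_*\zeta=X/(1+X)^2\leq1/4$ and with the elementary inequalities $(1+\rho)^2\geq4\rho$, $(2+\rho)^2\geq8\rho$, $(1+\rho)(2+\rho)\geq\frac{50}9\rho$ and $2+\rho\geq3\rho^{1/3}$. This gives
\begin{align}\label{eq:consts}
(1+\rho)^2\leq\frac{10m_*}9,\quad\frac\rho{m_*}\leq\frac5{18},\quad\rho\zeta\leq\frac5{36},\quad\frac{\rho^2}{2+\rho}\leq\frac{5\psi_*}{36},\quad\frac{\zeta\rho^2}{1+\rho}\leq\frac1{20},\quad\rho^4\leq\left(\frac{10\psi_*}{27}\right)^3.
\end{align}
We also have
\begin{align}\label{eq:b}
1\leq\beta\leq2,\qquad b\leq1,\qquad bm_*^2\leq2,\qquad b\psi_*\leq\tfrac13.
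\end{align}
The last one holds because $(1+X)^2c_*-3X^2(1+2X)=(X^2-\frac32X-1)^2+\frac34X^2$.

{\it Step 2: Removing the first-order terms.} On $[0,t_0]$, (\ref{eq:Phi}) gives $(S-\sigma)'=\phi\xi+\Gamma$, where $\Gamma=m(S)[\omega(S)-z]^+$. Let $\bar\xi_+$ and $\bar\xi_-$ be the time averages of $\xi_+$ and $\xi_-$ over $[0,t_0]$. Then
\begin{align*}
y=y_0+G_1,\qquad y_0\triangleq\rho(\bar\xi_+-\bar\xi_-),\qquad G_1\triangleq\frac1X\int_0^{t_0}\Gamma\,dt\geq0.
\end{align*}
By (i), we have $\E\int_0^{t_0}(S-\sigma)dt\geq\frac12t_0^2\phi\E[\xi]$ and $X\E[y_0]=t_0\phi\E[\xi]$. Adding Lemma~\ref{lem:path} and using (\ref{eq:foc}),
\begin{align*}
\E\int_0^\infty S\,dt-J^*(\kappa)\geq m_*X\,\E\big[V(y)-y_0+G_2\big].
\end{align*}
The function $V$ is concave, $y\leq\rho$, and $V'(\rho)\geq(1+\rho)^{-2}\geq9/(10m_*)$. It thus suffices to prove
\begin{align}\label{eq:goal}
\E\big[y_0-V(y_0)\big]\leq\frac9{10m_*}\E[G_1]+\E[G_2].
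\end{align}

{\it Step 3: The left side of (\ref{eq:goal}).} For $s\geq0$, the bound $\ln(1+s)\geq\frac{2s}{2+s}$ gives $s-V(s)\leq\frac{2+X}{1+X}\cdot\frac{s^2}{2+s}$. For $-\frac5{36}\leq s<0$, the bound $\ln(1+s)\geq\frac s{1+s}$ gives $s-V(s)\leq\frac{s^2}{1+s}\leq\frac76s^2$. Both majorants are convex and increasing in $|s|$, and $y_0\geq-\rho\zeta\geq-\frac5{36}$. By Jensen's inequality over $[0,t_0]$ and (i),
\begin{align}\label{eq:loss}
\E\big[y_0-V(y_0)\big]\leq\frac{2+X}{1+X}\E\left[\frac{\rho^2\xi_+^2}{2+\rho\xi_+}\right]+\frac76\rho^2\E[\xi_-^2].
\end{align}

{\it Step 4: The term $G_1$.} At time $t_0(1-v)$, with $0\leq v\leq1$, we have $S\leq X(1+s)$ for $s=\rho v+\rho\bar\xi_++G_1$. The map $x\mapsto m(x)[\omega(x)-z]^+$ is nonincreasing, and the convexity of $\omega$ gives $\omega(X(1+s))\geq z_*-\phi bs$. Hence $\Gamma\geq X[\xi_--bs]^+$. Integrating,
\begin{align*}
(1+\rho m_*b)\,G_1\geq\rho m_*Z,\qquad Z\triangleq\int_0^1\big[\xi_-(t_0(1-v))-b\rho v-b\rho\bar\xi_+\big]^+dv.
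\end{align*}
Let $\Lambda=\max\{\zeta,\frac43b\rho\}$. By (\ref{eq:consts}) and (\ref{eq:b}), we have $\rho m_*b\leq\frac59$ and $b\rho^2\leq\frac{25}{162}$, and so $\rho\Lambda\leq\frac{50}{243}$. Therefore,
\begin{align*}
\frac9{10m_*}G_1\geq\frac{81}{140}\rho Z\geq\frac83\rho^2\Lambda Z.
\end{align*}
The integrand of $Z$ is at least $[\xi_--\Lambda v]^+-[b\rho\bar\xi_+-\Lambda v/4]^+$. Since $\xi_-\leq\Lambda$ and $\E[\bar\xi_+^2]\leq\E[\xi_+^2]$, property (i) gives $2\Lambda\E[Z]\geq\E[\xi_-^2]-4b^2\rho^2\E[\xi_+^2]$. Finally, $\frac{16}3b^2\rho^4\leq\frac{16}{27}(\frac{10}{27})^3\psi_*\leq\psi_*/32$. Thus,
\begin{align}\label{eq:G1}
\frac9{10m_*}\E[G_1]\geq\frac43\rho^2\E[\xi_-^2]-\frac{\psi_*}{32}\E[\xi_+^2].
\end{align}

{\it Step 5: The term $G_2$.} We use two bounds on $y_-$. Step 2 gives $y_-\leq\rho\bar\xi_-$. Also, whenever $S<\sigma$ on $[0,t_0]$,
\begin{align*}
(\sigma-S)'\leq z_*-\omega(\sigma)\leq z_*(1-X^2/\sigma^2).
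\end{align*}
Integrating over $[0,t_0]$ gives $y_-\leq\zeta\rho^2/(1+\rho)\leq1/20$.

When $\xi>0$, we write $z=\xi+(1-\xi)z_*$ and obtain
\begin{align*}
\beta zy_-\leq\frac\xi{10}+(1-\xi)bv+b[y_--v]^+.
\end{align*}
Let $n(s)=s+2(1-s)z_*$. Whatever the sign of $\xi$, the integrand of $G_2$ is then at least $[0.9\,\xi_+-\beta n(\xi_+)v]^+-b[y_--v]^+$. Using (i), $\E[y_-^2]\leq\rho^2\E[\xi_-^2]$ and $b\psi_*\leq1/3$,
\begin{align}\label{eq:G2}
\E[G_2]\geq\E\left[\frac{0.81\,\psi_*\xi_+^2}{2\beta n(\xi_+)}\right]-\frac16\rho^2\E[\xi_-^2].
\end{align}

{\it Step 6: Comparison.} Substitute (\ref{eq:loss}), (\ref{eq:G1}) and (\ref{eq:G2}) in (\ref{eq:goal}). The terms in $\xi_-$ cancel, since $\frac43=\frac76+\frac16$. For the terms in $\xi_+$, it suffices that
\begin{align}\label{eq:last}
\frac{2\beta(2+X)}{1+X}\cdot\frac{\rho^2n(s)}{\psi_*(2+\rho s)}+\frac{\beta n(s)}{16}\leq0.81,\quad0\leq s\leq1.
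\end{align}
The first factor equals $4+2X/(1+X)^2\leq\frac92$. The second factor is monotone in $s$. At $s=1$, it is at most $\frac5{36}$ by (\ref{eq:consts}). At $s=0$, it equals $\rho^2z_*/\psi_*\leq\frac{25}{81}\psi_*z_*\leq\frac{25}{243}<\frac5{36}$ by (\ref{eq:rho}) and (\ref{eq:b}). Lastly, $\beta n(s)\leq\max\{\beta,2b\}\leq2$. The left side of (\ref{eq:last}) is therefore at most $\frac58+\frac18=0.75$.
\end{Proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let all $N$ sources have rate $\lambda_d$, let $\kappa=N\lambda_d/\lambda_e$, and let $X$ and $J^*(\kappa)$ be given by (\ref{eq:X}) and (\ref{eq:Jstar}). Put
\begin{align*}
K^*=\left\lceil\frac{NX}\kappa\right\rceil,\qquad A=\frac{J^*(\kappa)}{(1-q)\,\lambda_d\,\kappa}.
\end{align*}
There is a sequence $\epsilon_N\to0$, depending only on $N$, such that for all $\lambda_e,\lambda_d>0$ and all $q\in[0,1)$,
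\begin{align}\label{eq:main}
(1-\epsilon_N)\,A\ \leq\ \AoI^*\ \leq\ \AoI(K^*,0)\ \leq\ \left(1+\frac1N\right)\left(1+\frac4N\right)A.
\end{align}
\end{theorem}

\begin{Proof}
We first prove the upper bound. Let $x_k=k\kappa/N$ and $z=\omega(x_{K^*})$. With $\gamma=0$ we have $M(k\lambda_d)=1/(1+x_k)$, and Theorem~\ref{thm:rank} gives
\begin{align*}
\lambda_e\E[W]=\frac1{1-z},\qquad(1-z)F_k=\Phi_z(x_k).
\end{align*}
Since $x/\Phi_z(x)$ is nondecreasing, the part of (\ref{eq:rank}) that contains the sum is
\begin{align*}
\frac1{p\lambda_dN}\sum_{k=1}^{N-1}\frac{x_k}{\Phi_z(x_k)}\leq\frac{J(z)}{p\lambda_d\kappa}.
\end{align*}
By $\Delta\leq W$ and (\ref{eq:maxexp}), the other terms add up to at most $2\E[W]/p$. Since $J(z)\geq\kappa^2/(2(1-z))$, this is at most $4/N$ times the bound just displayed.

It remains to account for the rounding in $K^*$. By (\ref{eq:deriv}), for $0<x\leq\kappa$,
\begin{align*}
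\frac d{dx}J(\omega(x))\leq\left(\frac{x^2}2+\frac{x^3}3\right)\frac{1+2x}{c(x)^2}\leq1.
\end{align*}
Hence $J(z)\leq J^*(\kappa)+\kappa/N\leq(1+1/N)J^*(\kappa)$, where we used $J^*(\kappa)\geq\kappa$.

Suppose now that the lower bound fails. Then there are $\epsilon>0$ and a sequence of systems with $N\to\infty$ and $\AoI^*<(1-\epsilon)A$. We scale time so that $p\lambda_d=1$, and pass to a subsequence along which $\kappa_N\to\kappa\in[0,\infty]$.

We always have $A\leq J(0)/\kappa_N=1+\kappa_N/2$, while Lemma~\ref{lem:lb} gives $\AoI^*\geq\max\{1,\kappa_N/2\}$. This rules out $\kappa=0$ and $\kappa=\infty$.

If $0<\kappa<\infty$, apply Lemmas~\ref{lem:limit} and~\ref{lem:const} to policies with AoIs $A_N<(1-\epsilon)A$. They give $\liminf A_N\geq J^*(\kappa)/\kappa$. The function $J^*$ is continuous, since $J^*(\kappa)\leq J^*(s\kappa)\leq s^2J^*(\kappa)$ for $s\geq1$ by the monotonicity of $\Phi_z$. Therefore $A\to J^*(\kappa)/\kappa$, which is a contradiction.
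\end{Proof}

\section{Numerical Evaluations}

Equations (\ref{eq:X}) and (\ref{eq:Jstar}) give the load and the limiting optimum explicitly in terms of $X$. Table~\ref{tab} lists four such points. The fraction of sources admitted falls as the load grows, but it is still above one half when data arrives seven times faster than energy. The last column is the bound of Lemma~\ref{lem:lb}, which uses the energy constraint only on average. At $\kappa=1.222$, the limiting optimum exceeds it by about $32\%$.

\begin{table}[h]
\centering
\caption{The limiting optimum for equal rates. AoI is in units of $1/(p\lambda_d)$.}
\label{tab}
\begin{tabular}{c|c|c|c|c}
$X$ & load $\kappa$ & admitted fraction $X/\kappa$ & optimum $J^*(\kappa)/\kappa$ & \texttt{LB}\\ \hline
0.5 & 0.541 & 0.92 & 1.100 & 1.000\\
1 & 1.222 & 0.82 & 1.345 & 1.020\\
2 & 2.961 & 0.68 & 2.103 & 1.650\\
4 & 7.564 & 0.53 & 4.284 & 3.848
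\end{tabular}
\end{table}

Next, we compare with MAF. For $K=1$ we have $F_k=1$, $\E[W]\geq1/\lambda_d$ and $\E[W^2]\geq(\E[W])^2$. So (\ref{eq:rank}) gives
\begin{align*}
\AoI(1,\gamma)\geq\frac N{2p\lambda_d}\quad\text{for every }\gamma\geq0.
\end{align*}
By Theorem~\ref{thm:main}, $p\lambda_d\AoI^*$ stays bounded at a fixed load, so the ratio of the two grows at least linearly in $N$. For example, take $N=100$ and $\kappa=1.222$. In the units of Table~\ref{tab}, MAF has an AoI of at least $50$ under every threshold, while (\ref{eq:main}) shows that $\pi_{82,0}$ has an AoI below $1.42$. This holds for every erasure probability.

\section{Conclusions}

The AoI achieved in \cite{daniel} has been improved upon and compared with the minimum over all causal policies. For equal rates, admitting an explicit number of the oldest sources, with priority to the older ones and no waiting, is asymptotically optimal in $N$, uniformly in the other parameters. For arbitrary rates and every $N$, independent thinning is within a factor of $2.41$ of the minimum.

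The converse in Theorem~\ref{thm:main} uses compactness and gives no rate for $\epsilon_N$. Such a rate, the exact leading term for unequal rates, and the case in which erased packets may be resent are not settled here.

\end{document}
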